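\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\lin}{span}

\begin{document}

\title[Abadie condition without continuous differentiability]{On the Abadie condition in normed spaces under constant rank type conditions without continuous differentiability}
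\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the relaxed constant rank condition implies the Abadie condition for finitely many equations and inequalities on a normed space when the data are only continuous, G\^ateaux differentiable near the reference point, and Hadamard differentiable at that point. The same holds for CRSC and RCPLD and, with no differentiability at nearby points, for quasinormality. All cases follow from one theorem, whose hypothesis is strictly weaker than the local error bound for smooth data.
\end{abstract}
\maketitle

\section*{Introduction}

The Abadie condition \cite{Abadie} states that the tangent cone to a constraint set is obtained by linearizing the constraints. It is the usual route to Lagrange multipliers. Let $E$ be a real normed space, let $I_0$ and $I$ be disjoint finite sets, possibly empty, and let
\begin{equation}\label{eq:F}
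x_0\in\F:=\{x\in E\mid h_i(x)=0,\ i\in I_0,\quad h_i(x)\le 0,\ i\in I\},
\end{equation}
where $h_i:E\to\R$.

For $C^1$ functions on $\R^n$, the Abadie condition follows from the constant rank condition of Janin \cite{Janin} and from its relaxed form RCRCQ, due to Minchenko and Stakhovski \cite{MS}. Bednarczuk, Le\'sniewski and Rutkowski \cite{BLR} proved that RCRCQ suffices for $C^1$ functions on a Banach space. This is the theorem we improve. Versions with infinitely many $C^1$ constraints are given in \cite{BlotRank,BLR2}.

In finite dimensions, RCRCQ has been weakened to the relaxed constant positive linear dependence condition RCPLD \cite{RCPLD}, to the constant rank of the subspace component CRSC \cite{CRSC,KMO}, and recently to the constrained CRSC \cite{ARS} (see also \cite{AHRS}). Another sufficient condition is the quasinormality of Hestenes \cite{Hestenes,BO}. For $C^1$ data each of these implies a local error bound \cite{ARS,KMO,MT}, and the error bound implies the Abadie condition. So does the cone-continuity property \cite{CCP}.

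A separate line of work weakens the smoothness. Using Brouwer's theorem, Halkin \cite{Halkin} proved a multiplier rule for data which are continuous near $x_0$ and differentiable at $x_0$ only; see \cite{Blot,Yilmaz} for refinements. These rules give Karush--Kuhn--Tucker multipliers under conditions of Mangasarian--Fromovitz type, which exclude dependent equality gradients. Xu and Ye \cite{XY} extended RCPLD to Lipschitz inequalities in $\R^n$. They keep the equations of class $C^1$ and obtain stationarity in terms of limiting subdifferentials.

Our aim is to show that constant rank conditions need no continuity of the derivatives either. The known proofs do not extend to this case. In Example \ref{ex:main}, two everywhere Fr\'echet differentiable functions on $\R^2$ satisfy RCRCQ, yet neither is locally a function of the other, there is no error bound, and cone-continuity fails.

The main results are Theorem \ref{thm:main} and Corollary \ref{cor:classical}. The theorem derives the Abadie condition from a \emph{rank-or-sign constraint qualification} (RSCQ, Definition \ref{def:RSCQ}), for functions which are continuous near $x_0$ and Hadamard differentiable at $x_0$. It has the following consequences.
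\begin{enumerate}[(1)]
\item Each of RCRCQ, CRSC and RCPLD implies the Abadie condition in any normed space if the data are, in addition, G\^ateaux differentiable near $x_0$. On separable Banach spaces the data may be Lipschitz instead.
\item Quasinormality implies the Abadie condition with no differentiability away from $x_0$.
\item For strictly differentiable data, RSCQ holds exactly when the system has an error bound after some independent implicit equalities are imposed as equations (Corollary \ref{cor:eb}). Thus RSCQ contains every condition which implies the error bound, and it is strictly weaker even for polynomials.
\end{enumerate}
As far as we know, (1) and (2) are new even for $E=\R^n$. The number of constraints is finite throughout, and Example \ref{ex:infinite} shows that this is essential.

The proof relaxes the constraints by small tolerances and continues a solution of the relaxed system from $x_0$ in a prescribed direction by a fixed point argument. The continuation can break down only where a set $S$ of constraints with dependent derivatives at $x_0$ becomes active. We arrange that such points lie in an affine subspace of dimension at most $\#S$. There a theorem of Sard type holds without smoothness, and generic tolerances avoid these points.

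The paper is organized as follows. Section \ref{sec:prelim} collects the tools, and Section \ref{sec:cq} introduces RSCQ. Sections \ref{sec:sard} and \ref{sec:solv} provide the substitutes for the rank theorem and the Ljusternik theorem, respectively. The main results are proved in Section \ref{sec:main}. Section \ref{sec:examples} tests the assumptions on examples, and Section \ref{sec:lagrange} concerns Lagrange multipliers.

\section{Preliminary facts}\label{sec:prelim}

For a finite set $A$, the space $\R^A$ carries the Euclidean norm $|\cdot|$ and the standard basis $(e_i)_{i\in A}$. We write $z_S=(z_i)_{i\in S}$ and $\supp z=\{i\mid z_i\ne0\}$.

Let $U\subset E$ be open. A map $f:U\to\R^A$ is \emph{G\^ateaux differentiable} at $x$ if there is a continuous linear map $Df(x)$ with $(f(x+td)-f(x))/t\to Df(x)d$ as $t\to0$, for every $d\in E$. It is then \emph{Hadamard differentiable} at $x$ if
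\[
\frac{f(x+td')-f(x)}{t}\to Df(x)d\quad\text{as }t\downarrow0,\ d'\to d,\quad\text{for every }d\in E,
\]
and \emph{strictly differentiable} at $x$ if $|f(x')-f(x'')-Df(x)(x'-x'')|=o(\|x'-x''\|)$ as $x',x''\to x$. We have
\[
C^1\ \Rightarrow\ \text{strict}\ \Rightarrow\ \text{Fr\'echet}\ \Rightarrow\ \text{Hadamard}\ \Rightarrow\ \text{G\^ateaux}.
\]
If $f$ is Hadamard differentiable at $x$, then its restriction to any finite-dimensional affine subspace through $x$ is Fr\'echet differentiable at $x$, by compactness of the unit sphere.

\begin{definition}\label{def:adm}
A map $f:U\to\R^A$ is \emph{admissible} on $U$ if one of the following holds:
\begin{itemize}
\item[(A1)] $f$ is continuous on $U$ and G\^ateaux differentiable at every point of $U$;
\item[(A2)] $E$ is a separable Banach space and $f$ is Lipschitz on $U$.
\end{itemize}
\end{definition}

We use the following known results.

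\begin{fact}[\cite{Hoffman}]\label{fact:hoffman}
For every matrix $H$ there is $\kappa>0$ such that $\dist(y,\{y'\mid Hy'\le b\})\le\kappa|(Hy-b)_+|$ for all $y$ and all $b$ for which the set is nonempty.
\end{fact}

\begin{fact}[{\cite[Chapter 3]{EG}}]\label{fact:area}
A Lipschitz map from a subset of $\R^m$ to $\R^m$ has a Lipschitz extension to $\R^m$. A Lipschitz map $g:\R^m\to\R^m$ is differentiable almost everywhere. If $\det Dg=0$ almost everywhere on a measurable set $K$, then $g(K)$ is Lebesgue null.
\end{fact}

\begin{fact}[{\cite[Section 8.2.4]{Evans}}]\label{fact:det}
Let $W\subset\R^m$ be an open ball. If maps $g_j:W\to\R^m$ have a common Lipschitz constant and converge uniformly to $g$, then $\det Dg_j\to\det Dg$ weakly in $L^2(W)$.
\end{fact}

\begin{fact}[{\cite[Chapter 6]{BL}}]\label{fact:gauss}
Under \textup{(A2)}, the points of $U$ at which $f$ is not G\^ateaux differentiable form a Borel set $N$, and $\gamma(N-x)=0$ for every $x\in E$ and every nondegenerate Gaussian measure $\gamma$ on $E$. Such measures exist and are positive on nonempty open sets.
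\end{fact}

A \emph{box} is a product $Q=\prod_{i\in A}Q_i$ of nonempty closed intervals, possibly unbounded or reduced to points. For $z\in Q$ let $S_Q(z):=\{i\in A\mid z_i\text{ is an endpoint of }Q_i\}$.

\begin{lemma}\label{lem:selection}
Let $L\subset\R^A$ be a linear subspace and $P$ the orthogonal projection onto $L$. There is $\kappa>0$ such that for every box $Q$ there is a continuous map $\sigma:\R^A\to L$ with the following properties:
\begin{enumerate}[(1)]
\item $|\sigma(v)|\le\kappa\dist(v,Q)$ for all $v\in\R^A$;
\item if $v\in Q+L$, then $z:=v+\sigma(v)\in Q$ and $\sigma(v)\in\lin\{Pe_i\mid i\in S_Q(z)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in Q+L$ the polyhedron $Y(v):=\{y\in L\mid v+y\in Q\}$ is nonempty. As $Q$ and $v$ vary, only finitely many matrices occur in its description. By Fact \ref{fact:hoffman} there is $\kappa$, depending only on $L$, such that
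\begin{equation}\label{eq:hoffman}
\dist(y,Y(v))\le\kappa\dist(v+y,Q),\qquad y\in L,\ v\in Q+L.
\end{equation}
Let $\sigma_0(v)$ be the element of least norm in $Y(v)$. Then $|\sigma_0(v)|\le\kappa\dist(v,Q)$.

If $v_j\to v$ in $Q+L$, then \eqref{eq:hoffman} gives $|\sigma_0(v_j)|\le|\sigma_0(v)|+\kappa|v_j-v|$. So $(\sigma_0(v_j))$ is bounded, and each of its cluster points lies in $Y(v)$ and has norm at most $|\sigma_0(v)|$. Hence $\sigma_0$ is continuous.

Let $z=v+\sigma_0(v)$, and let $w\in L$ be orthogonal to $Pe_i$ for all $i\in S_Q(z)$. Then $w_i=0$ for these $i$, so $\sigma_0(v)+tw\in Y(v)$ for small $|t|$. By minimality $\sigma_0(v)\perp w$. Thus $\sigma_0$ satisfies (2).

Finally, let $\Pi$ be the metric projection onto the polyhedron $Q+L$, and put $\sigma:=\sigma_0\circ\Pi$. Since $\Pi$ is nonexpansive and fixes $Q$, we have $\dist(\Pi v,Q)\le\dist(v,Q)$, which gives (1).
\end{proof}

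\section{Rank-or-sign constraint qualification (RSCQ)}\label{sec:cq}

For the system \eqref{eq:F} put
\[
I(x_0):=\{i\in I\mid h_i(x_0)=0\},\qquad A:=I_0\cup I(x_0),\qquad h:=(h_i)_{i\in A}.
\]
In Sections \ref{sec:cq}, \ref{sec:solv}, \ref{sec:main} and \ref{sec:lagrange} we assume:
\begin{itemize}
\item[(H)] all $h_i$ are continuous near $x_0$, and $h$ is Hadamard differentiable at $x_0$.
\end{itemize}
We also assume $A\neq\emptyset$, since otherwise $x_0$ is interior to $\F$ and all results are trivial. Let $\D$ be the set of points at which $h$ is G\^ateaux differentiable. The \emph{linearized cone} and the set of \emph{implicit equalities} are
\begin{align*}
\Gamma_\F(x_0)&:=\{d\in E\mid Dh_i(x_0)d=0,\ i\in I_0,\quad Dh_i(x_0)d\le0,\ i\in I(x_0)\},\\
J_0&:=\{i\in A\mid Dh_i(x_0)d=0\text{ for all }d\in\Gamma_\F(x_0)\}.
\end{align*}
For $B\subset J_0$ we define the tightened set and its residual by
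\begin{align*}
\F_B&:=\{x\in\F\mid h_i(x)=0,\ i\in B\},\\
\nu_B(x)&:=\max\big(\{0\}\cup\{|h_i(x)|\mid i\in I_0\cup B\}\cup\{h_i(x)\mid i\in I(x_0)\}\big).
\end{align*}
We say that $\F_B$ has an \emph{error bound} if $\dist(x,\F_B)\le C\nu_B(x)$ for some $C>0$ and all $x$ near $x_0$. For $B=\emptyset$ this is the usual local error bound for \eqref{eq:F}.

A vector $\lambda\in\R^A\setminus\{0\}$ is \emph{$B$-singular} if
\[
\sum_{i\in A}\lambda_iDh_i(x_0)=0\qquad\text{and}\qquad\lambda_i\ge0\ \text{ for }i\in I(x_0)\setminus B.
\]

We recall the classical conditions in a form which makes sense under (H).

\begin{definition}\label{def:classical}
For $J\subset A$ and $x\in\D$ let $k_J(x):=\rank\{Dh_i(x)\mid i\in J\}$. In (1)--(3), $x$ ranges over the points of $\D$ in some neighbourhood of $x_0$.
\begin{enumerate}[(1)]
\item RCRCQ holds if $k_J(x)=k_J(x_0)$ whenever $I_0\subset J\subset A$.
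\item CRSC holds if $k_{J_0}(x)\le k_{J_0}(x_0)$.
\item RCPLD holds if $k_{I_0}(x)\le k_{I_0}(x_0)$ and there is $B\subset I_0$, indexing a basis of $\lin\{Dh_i(x_0)\mid i\in I_0\}$, with the following property: if $\lambda$ is $B$-singular and $\supp\lambda\subset B\cup I(x_0)$, then $Dh_i(x)$, $i\in B\cup\supp\lambda$, are linearly dependent.
\item \emph{Quasinormality} holds if there is no $\emptyset$-singular $\lambda$ for which some sequence $x_m\to x_0$ satisfies $\lambda_ih_i(x_m)>0$ for all $m$ and all $i\in\supp\lambda$.
\end{enumerate}
\end{definition}

The original versions of (2) and (3) require equality of the ranks. For $C^1$ data this makes no difference, and in general our versions are weaker.

\begin{definition}\label{def:RSCQ}
Let $B\subset J_0$, possibly empty, be such that $Dh_i(x_0)$, $i\in B$, are linearly independent. We say that \emph{RSCQ holds at $x_0$ with $B$} if every $B$-singular $\lambda$ satisfies at least one of the following conditions.
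\begin{itemize}
\item[(R)] The map $h$ is admissible on a neighbourhood $U$ of $x_0$, and $Dh_i(x)$, $i\in B\cup\supp\lambda$, are linearly dependent for every $x\in U\cap\D$.
\item[(S)] There is no sequence $x_m\to x_0$ with $\nu_B(x_m)>0$ and
\[
\frac{h_i(x_m)}{\nu_B(x_m)}\to\sgn\lambda_i\quad(i\in\supp\lambda\setminus B),\qquad \frac{h_i(x_m)}{\nu_B(x_m)}\to0\quad(i\in B).
\]
\end{itemize}
We say that \emph{RSCQ holds at $x_0$} if it holds with some such $B$.
\end{definition}

Condition (R) is modelled on RCPLD, and (S) on the sequential conditions of \cite{Hestenes,BO}. Treating implicit equalities as equations is an idea from \cite{CRSC,KMO,ARS}. By the independence assumption, $\supp\lambda\setminus B\ne\emptyset$ for every $B$-singular $\lambda$.

\begin{remark}\label{rem:uniform}
Let RSCQ hold with $B$. Then there are $\theta\in(0,1)$ and an open ball $U$ centred at $x_0$ such that $h$ is continuous on $U$, $h_i<0$ on $U$ for $i\in I\setminus I(x_0)$, and every $B$-singular $\lambda$ either satisfies (R) with this $U$ or admits no $x\in U$ with
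\begin{equation}\label{eq:forbidden}
\begin{aligned}
\sgn(\lambda_i)h_i(x)&>(1-\theta)\nu_B(x),&& i\in\supp\lambda\setminus B,\\
|h_i(x)|&<\theta\nu_B(x),&& i\in B.
\end{aligned}
\end{equation}
Indeed, we always have $\sgn(\lambda_i)h_i(x)\le\nu_B(x)$. So if \eqref{eq:forbidden} had solutions for arbitrarily small $\theta$ and $U$, they would form a sequence excluded by (S). Conditions (R) and (S) depend only on the signs of the $\lambda_i$, so only finitely many cases occur.
\end{remark}

\begin{proposition}\label{prop:implications}
RSCQ holds at $x_0$ in each of the following cases:
\begin{enumerate}[(1)]
\item $h$ is admissible near $x_0$, and RCRCQ, CRSC or RCPLD holds;
\item quasinormality holds;
\item $h$ is strictly differentiable at $x_0$, and $\F_B$ has an error bound for some $B\subset J_0$ such that $Dh_i(x_0)$, $i\in B$, are linearly independent. In this case RSCQ holds with this $B$.
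\end{enumerate}
\end{proposition}

\begin{proof}
(1) RCRCQ implies CRSC, because $I_0\subset J_0\subset A$. Assume CRSC. Let $B\subset J_0$ index a basis of $\lin\{Dh_i(x_0)\mid i\in J_0\}$, and let $\lambda$ be $B$-singular. For $d\in\Gamma_\F(x_0)$ the numbers $\lambda_iDh_i(x_0)d$ are nonpositive and sum to zero, so they all vanish. Hence $B\cup\supp\lambda$ is a subset of $J_0$ with more than $\#B=k_{J_0}(x_0)$ elements, and (R) holds.

Assume RCPLD with the set $B$, and let $\lambda$ be $B$-singular. If $\supp\lambda$ meets $I_0\setminus B$, then (R) follows from $k_{I_0}(x)\le\#B$. Otherwise $\supp\lambda\subset B\cup I(x_0)$, and (R) follows from the second part of RCPLD.

(2) Take $B=\emptyset$. A sequence as in (S) would satisfy $\lambda_ih_i(x_m)>0$ for $i\in\supp\lambda$ and large $m$.

(3) Suppose that $\lambda$ is $B$-singular and $(x_m)$ is a sequence as in (S). For large $m$ choose $x_m'\in\F_B$ with $\|x_m-x_m'\|\le2C\nu_B(x_m)$. Then $x'_m\to x_0$. The function $\ell:=\sum_i\lambda_ih_i$ has strict derivative zero at $x_0$, and $\ell(x_m')\le0$. Hence $\limsup_m\ell(x_m)/\nu_B(x_m)\le0$. But this quotient tends to $\sum_{i\notin B}|\lambda_i|>0$, a contradiction.
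\end{proof}

\section{A theorem of Sard type for admissible maps}\label{sec:sard}

The next proposition is the only consequence of the rank conditions that we use. For Fr\'echet differentiable maps it reduces to a classical result, see \cite{Varberg}. We prove it for admissible maps by standard arguments of real analysis.

\begin{proposition}\label{prop:sard}
Let $f:U\to\R^A$ be admissible on an open set $U\subset E$, and let $\emptyset\ne S\subset A$. Assume that $Df_i(x)$, $i\in S$, are linearly dependent at every $x\in U$ at which $f$ is G\^ateaux differentiable. Then $f_S(U\cap X)$ is Lebesgue null in $\R^S$ for every affine subspace $X\subset E$ with $\dim X\le\#S$.
\end{proposition}

\begin{proof}
Let $m:=\#S$ and let $\Phi:\R^m\to X$ be an affine surjection. Put $\Omega:=\Phi^{-1}(U)$ and $g:=f_S\circ\Phi:\Omega\to\R^m$. We must show that $g(\Omega)$ is null.

\emph{Case \textup{(A1)}.} The map $g$ is continuous and G\^ateaux differentiable, and $\det Dg=0$ on $\Omega$. Let $n\in\mathbb N$, $w\in\mathbb Q^m$ and $\varepsilon\in\mathbb Q$ satisfy $0<\varepsilon\le1-|w|$. Denote by $C(n,w,\varepsilon)$ the set of all $\xi$ such that $\dist(\xi,\R^m\setminus\Omega)\ge2/n$ and
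\begin{equation}\label{eq:cone}
|g(\xi+tv)-g(\xi)|\le nt\quad\text{for all }t\in[0,1/n]
\end{equation}
whenever $|v-w|\le\varepsilon$. These countably many sets are closed.

They also cover $\Omega$. Indeed, fix $\xi\in\Omega$. For large $n$, the vectors $v$ in the closed unit ball which satisfy \eqref{eq:cone} form a closed set. By G\^ateaux differentiability these sets cover the ball, and by Baire's theorem one of them contains a ball with rational centre and radius.

Let $\xi,\xi'\in C(n,w,\varepsilon)$ and $0<|\xi-\xi'|\le\varepsilon/n$. Put $t:=|\xi-\xi'|/\varepsilon$ and $v:=w+(\xi-\xi')/t$. Then $\xi+tw=\xi'+tv$ and $|v-w|=\varepsilon$, so
\[
|g(\xi)-g(\xi')|\le2nt=\frac{2n}{\varepsilon}|\xi-\xi'|.
\]
Intersecting with small closed cubes, we write $\Omega$ as a countable union of compact sets $K$ on which $g$ is Lipschitz.

Fix such a $K$ and a Lipschitz extension $\tilde g$ of $g|_K$. For $j=1,\dots,m$, let $K_j$ be the measurable set of points of $K$ at which $\tilde g$ is differentiable and $\partial_j\tilde g\ne\partial_jg$. Each $\xi\in K_j$ is an isolated point of $K\cap(\xi+\R e_j)$. So $K_j$ meets every line parallel to $e_j$ in a countable set, and it is null by Fubini's theorem. Hence $\det D\tilde g=0$ almost everywhere on $K$, and $g(K)=\tilde g(K)$ is null by Fact \ref{fact:area}.

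\emph{Case \textup{(A2)}.} Take $N$ and $\gamma$ as in Fact \ref{fact:gauss}. By Fubini's theorem, $\gamma$-almost every $a\in E$ satisfies $a+\Phi(\xi)\notin N$ for almost every $\xi\in\R^m$. Choose such points $a_j\to0$. Let $W$ be an open ball with $\overline W\subset\Omega$. For large $j$ the maps $g_j:=f_S(a_j+\Phi(\cdot))$ are defined on $W$ and satisfy $\det Dg_j=0$ almost everywhere. They have a common Lipschitz constant and converge uniformly to $g$. By Fact \ref{fact:det}, $\det Dg=0$ almost everywhere on $W$, so $g(W)$ is null by Fact \ref{fact:area}. Countably many such balls cover $\Omega$.
\end{proof}

\begin{remark}
The bound on $\dim X$ cannot be relaxed: Kaufman \cite{Kaufman} constructed a $C^1$ map of a three-dimensional cube onto a square whose derivative has rank at most one everywhere. This is why we need the span property in Lemma \ref{lem:selection}(2).
\end{remark}

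\section{Solvability of the constraint system under RSCQ}\label{sec:solv}

In this section RSCQ holds with $B$, and $U$, $\theta$ are as in Remark \ref{rem:uniform}. Let $L:=Dh(x_0)(E)\subset\R^A$, and let $P$ and $\kappa$ be as in Lemma \ref{lem:selection}. Fix a linear map $G:L\to E$ with $Dh(x_0)Gy=y$ for $y\in L$. It is bounded because $\dim L<\infty$. Recall that $h(x_0)=0$, and put
\[
\rho(w):=h(x_0+w)-Dh(x_0)w.
\]
For $c\in\R^A$ with $c_i\ge0$ for $i\notin B$, define the box
\[
Q(c):=\{z\in\R^A\mid z_i=c_i,\ i\in B;\ \ |z_i|\le c_i,\ i\in I_0\setminus B;\ \ z_i\le c_i,\ i\in I(x_0)\setminus B\}.
\]
A point $x\in U$ belongs to $\F_B$ if and only if $h(x)\in Q(0)$. Since $B\subset J_0$,
\begin{equation}\label{eq:GammaQ}
Dh(x_0)d\in Q(0)\quad\text{for all }d\in\Gamma_\F(x_0).
\end{equation}

\begin{proposition}\label{prop:key}
Let $u\in E$, $\delta>0$ and $K:=[0,1]\times\{y\in L\mid|y|\le\delta\}$. For $(s,y)\in K$ put
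\[
x(s,y):=x_0+su+Gy,\qquad v(s,y):=h(x(s,y))-y=sDh(x_0)u+\rho(su+Gy).
\]
Assume that for all $(s,y)\in K$
\begin{equation}\label{eq:hyp}
x(s,y)\in U,\qquad 2\kappa|\rho(Gy)|\le|y|,\qquad 2\kappa\dist(v(s,y),Q(0))\le\delta.
\end{equation}
Then there is $y\in L$ with $|y|\le\delta$ such that
\[
x_0+u+Gy\in\F_B\qquad\text{and}\qquad|y|\le\kappa\dist(v(1,y),Q(0)).
\]
\end{proposition}

\begin{proof}
Fix $\eta>0$. In Steps 1--5 we solve the system with tolerances smaller than $\eta$.

\emph{Step 1. Choice of the tolerances.} Let $\hat c_i:=0$ for $i\in B$ and $\hat c_i:=(1-\theta)\eta$ for $i\notin B$. Since $Dh_i(x_0)$, $i\in B$, are independent, the map $y\mapsto y_B$ from $L$ to $\R^B$ is onto. So for every small $v\in\R^A$ there is a small $y\in L$ with $y_B=v_B$, and then $v-y\in Q(\hat c)$. Hence there is $\beta>0$ with
\begin{equation}\label{eq:beta}
\{v\in\R^A\mid|v|\le\beta\}\subset Q(\hat c)+L.
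\end{equation}

Let $\mathcal S$ be the family of all $S\subset A$ which contain $B\cup\supp\lambda$ for some $B$-singular $\lambda$ satisfying (R) with $U$. Such a $\lambda$ is orthogonal to $L$, so $\sum_{i\in S}\lambda_iPe_i=P\lambda=0$. Therefore
\[
X_S:=x_0+\R u+\lin\{GPe_i\mid i\in S\}
\]
has dimension at most $\#S$. By (R) and Proposition \ref{prop:sard}, the set $N_S:=h_S(U\cap X_S)$ is null in $\R^S$ for every $S\in\mathcal S$.

Write $c^B:=\sum_{i\in B}c_ie_i$. The conditions
\begin{equation}\label{eq:c}
(1-\theta)\eta<c_i<\eta\ \ (i\notin B),\qquad|c^B|<\min\Big\{\theta(1-\theta)\eta,\ \frac\beta2,\ \frac{\delta}{2\kappa}\Big\}
\end{equation}
define a nonempty open subset of $\R^A$. Removing finitely many null sets, we find $c$ satisfying \eqref{eq:c} and
\begin{equation}\label{eq:generic}
(\epsilon_ic_i)_{i\in S}\notin N_S\qquad\text{for all }S\in\mathcal S,\ \epsilon\in\{-1,1\}^S.
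\end{equation}
Put $Q:=Q(c)$. Then
\begin{equation}\label{eq:incl}
Q(0)+c^B\subset Q(\hat c)+c^B\subset Q.
\end{equation}

\emph{Step 2. The fixed point set.} Let $\sigma$ be given by Lemma \ref{lem:selection} for $Q$, and put $T(s,y):=\sigma(v(s,y))$. The map $T:K\to L$ is continuous. By \eqref{eq:incl}, \eqref{eq:hyp} and \eqref{eq:c},
\begin{equation}\label{eq:T}
|T(s,y)|\le\kappa\dist(v(s,y),Q(0))+\kappa|c^B|\le\delta.
\end{equation}
Define
\begin{gather*}
Z:=\{(s,y)\in K\mid T(s,y)=y\},\\
Z_1:=\{(s,y)\in Z\mid v(s,y)\in Q+L\},\qquad Z_0:=Z\setminus Z_1.
\end{gather*}
The sets $Z$ and $Z_1$ are closed. By Lemma \ref{lem:selection}(2),
\begin{equation}\label{eq:Z1}
h(x(s,y))=v(s,y)+\sigma(v(s,y))\in Q\qquad\text{for }(s,y)\in Z_1.
\end{equation}

\emph{Step 3. No point of $Z_0$ has $s=0$.} Let $(0,y)\in Z$ and $v:=v(0,y)=\rho(Gy)$. By \eqref{eq:hyp}, \eqref{eq:T} and $0\in Q(0)$,
\[
2\kappa|v|\le|y|\le\kappa|v|+\kappa|c^B|.
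\]
Thus $|v|\le|c^B|$ and $|v-c^B|\le\beta$. By \eqref{eq:beta} and \eqref{eq:incl}, $v\in Q+L$, that is, $(0,y)\in Z_1$.

\emph{Step 4. The set $Z_0$ is closed.} It suffices to show that $v(s,y)$ is never on the boundary of $Q+L$ for $(s,y)\in Z$. Suppose that it is, and write $x:=x(s,y)$ and $z:=h(x)$. Then $(s,y)\in Z_1$, so $z\in Q$. Since $Q+L$ is invariant under translations by $L$, the point $z=v(s,y)+y$ is also on its boundary. Hence there is $\lambda\ne0$ with
\[
\langle\lambda,z'-z\rangle\le0\quad\text{for all }z'\in Q+L.
\]
Taking $z'\in z+L$ gives $\lambda\perp L$, that is, $\sum_i\lambda_iDh_i(x_0)=0$. Varying one coordinate of $z$ within $Q$ gives, for $i\notin B$,
\[
\lambda_i>0\ \Rightarrow\ z_i=c_i,\qquad\qquad\lambda_i<0\ \Rightarrow\ i\in I_0\text{ and }z_i=-c_i.
\]
So $\lambda$ is $B$-singular, and $S:=S_Q(z)$ contains $B\cup\supp\lambda$.

For $i$ in the nonempty set $\supp\lambda\setminus B$ we have $\sgn(\lambda_i)h_i(x)=c_i>(1-\theta)\eta$. Together with $z\in Q$ and \eqref{eq:c}, this gives $(1-\theta)\eta<\nu_B(x)<\eta$. For $i\in B$ we have $|h_i(x)|=|c_i|<\theta(1-\theta)\eta$. Hence $x\in U$ satisfies \eqref{eq:forbidden}. By Remark \ref{rem:uniform}, $\lambda$ satisfies (R) with $U$, so $S\in\mathcal S$.

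By Lemma \ref{lem:selection}(2), $y=\sigma(v(s,y))\in\lin\{Pe_i\mid i\in S\}$. Therefore $x\in X_S$ and $z_S\in N_S$. But $z_i=\pm c_i$ for all $i\in S$, which contradicts \eqref{eq:generic}.

\emph{Step 5. Some point of $Z_1$ has $s=1$.} This is Browder's continuation principle \cite{Browder}, and we deduce it from Brouwer's theorem in the manner of \cite{Solan}. The sets $Z_0$ and $Z_1$ are closed and disjoint, so there is a continuous $\chi:K\to[0,1]$ with $\chi=0$ on $Z_0$ and $\chi=1$ on $Z_1$. By \eqref{eq:T}, the map $(\chi,T)$ sends the finite-dimensional compact convex set $K$ into itself. It has a fixed point $(s,y_\eta)$, which lies in $Z$. If this point were in $Z_0$, then $s=\chi(s,y_\eta)=0$, contrary to Step 3. So it lies in $Z_1$, and $s=1$. By \eqref{eq:Z1} and \eqref{eq:T},
\[
\nu_B(x(1,y_\eta))<\eta,\qquad|y_\eta|\le\kappa\dist(v(1,y_\eta),Q(0))+\kappa\eta.
\]

\emph{Step 6. Passage to the limit.} The points $y_\eta$ lie in a compact ball of $L$, so they converge to some $y$ along a sequence $\eta\downarrow0$. Since $h$ is continuous on $U$ and $x(1,y)\in U$, this $y$ has the required properties.
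\end{proof}

\section{Tangent and linearized cones}\label{sec:main}

For $x_0\in C\subset E$, the \emph{tangent cone} is
\[
T_C(x_0):=\{d\in E\mid \dist(x_0+td,C)=o(t)\text{ as }t\downarrow0\}.
\]
This is the cone used in \cite{BLR}. It is contained in the \emph{contingent cone} $T^{c}_C(x_0)$, which consists of all $d$ such that $x_0+t_md_m\in C$ for some $t_m\downarrow0$ and $d_m\to d$.

\begin{theorem}\label{thm:main}
Let $E$ be a normed space and let $x_0\in\F$ be as in \eqref{eq:F}. Assume \textup{(H)}, and let RSCQ hold at $x_0$ with $B$.
\begin{enumerate}[(1)]
\item The Abadie condition holds: $T_{\F_B}(x_0)=T_\F(x_0)=T^c_\F(x_0)=\Gamma_\F(x_0)$.
\item If $h$ is Fr\'echet differentiable at $x_0$, then the tangency is uniform:
\[
\dist(x_0+d,\F_B)=o(\|d\|)\quad\text{as }d\to0,\ d\in\Gamma_\F(x_0).
\]
\item If $h$ is strictly differentiable at $x_0$, then $\F_B$ has an error bound.
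\end{enumerate}
\end{theorem}

\begin{proof}
We keep the notation of Section \ref{sec:solv} and put $M:=1+\|G\|$. Let $X\supset G(L)$ be a linear subspace of $E$ such that $|\rho(w)|=o(\|w\|)$ as $w\to0$ in $X$. We claim that
\begin{equation}\label{eq:claim}
\dist(x_0+u,\F_B)=o(\|u\|)\quad\text{as }u\to0,\ u\in\Gamma_\F(x_0)\cap X.
\end{equation}
Given $\varepsilon\in(0,1)$, choose $r>0$ such that
\[
x_0+w\in U\quad\text{and}\quad|\rho(w)|\le\frac{\varepsilon}{2\kappa M}\|w\|\qquad\text{for }w\in X,\ \|w\|\le Mr.
\]
Let $u\in\Gamma_\F(x_0)\cap X$ with $0<\|u\|\le r$, and put $\delta:=\varepsilon\|u\|$. For $(s,y)\in K$ we have $\|su+Gy\|\le M\|u\|$, so the first two conditions in \eqref{eq:hyp} hold. The third follows from \eqref{eq:GammaQ}:
\[
2\kappa\dist(v(s,y),Q(0))\le2\kappa|\rho(su+Gy)|\le\varepsilon\|u\|=\delta.
\]
Proposition \ref{prop:key} gives $\dist(x_0+u,\F_B)\le M\varepsilon\|u\|$, which proves \eqref{eq:claim}.

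(1) For $d\in\Gamma_\F(x_0)$ the space $X:=\R d+G(L)$ is finite-dimensional, so \eqref{eq:claim} applies by (H). Taking $u=td$ we obtain $d\in T_{\F_B}(x_0)$. Clearly $T_{\F_B}(x_0)\subset T_\F(x_0)\subset T_\F^c(x_0)$. Finally, let $x_0+t_md_m\in\F$ with $t_m\downarrow0$ and $d_m\to d$. By (H), $h(x_0+t_md_m)/t_m\to Dh(x_0)d$, so $d\in\Gamma_\F(x_0)$.

(2) Apply \eqref{eq:claim} with $X=E$.

(3) Choose $\delta>0$ such that, on the ball $\|w\|\le M\delta$, we have $x_0+w\in U$ and $\rho$ is Lipschitz with constant $1/(4\kappa M)$. Let $\|u\|\le\delta$ and $4\kappa|Dh(x_0)u|\le\delta$. For $(s,y)\in K$ we have
\[
\|su+Gy\|\le M\delta,\qquad|\rho(Gy)|\le\frac{|y|}{4\kappa},\qquad|v(s,y)|\le\frac{\delta}{2\kappa}.
\]
So \eqref{eq:hyp} holds. The vector $y$ given by Proposition \ref{prop:key} satisfies
\[
|v(1,y)-h(x_0+u)|=|\rho(u+Gy)-\rho(u)|\le\frac{|y|}{4\kappa},
\]
and hence $|y|\le\kappa\dist(h(x_0+u),Q(0))+|y|/4$. Consequently
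\[
\dist(x_0+u,\F_B)\le M|y|\le2\kappa M\sqrt{\#A}\;\nu_B(x_0+u).\qedhere
\]
\end{proof}

For a Banach space, $C^1$ data and RCRCQ, the next corollary gives the Abadie theorem of \cite{BLR}, together with the feasible curves constructed there.

\begin{corollary}\label{cor:classical}
Let $E$ be a normed space and assume \textup{(H)}. Then $T_\F(x_0)=\Gamma_\F(x_0)$ in each of the following cases:
\begin{enumerate}[(1)]
\item $h$ is G\^ateaux differentiable near $x_0$, and RCRCQ, CRSC or RCPLD holds;
\item $E$ is a separable Banach space, $h$ is Lipschitz near $x_0$, and RCRCQ, CRSC or RCPLD holds;
\item quasinormality holds.
\end{enumerate}
Moreover, let $h$ be admissible near $x_0$ and let RCRCQ hold. For $d\in\Gamma_\F(x_0)$ put $J(d):=\{i\in A\mid Dh_i(x_0)d=0\}$. Then there is a function $r$ with values in $E$ and $\|r(t)\|=o(t)$ such that, for all small $t>0$,
\begin{equation}\label{eq:curve}
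h_i(x_0+td+r(t))=0,\ \ i\in J(d),\qquad h_i(x_0+td+r(t))<0,\ \ i\in I\setminus J(d).
\end{equation}
\end{corollary}

\begin{proof}
The first assertion follows from Proposition \ref{prop:implications} and Theorem \ref{thm:main}.

For the second, replace the inequalities indexed by $J(d)$ with equations. This does not change $A$, $h$ or $\D$. The direction $d$ lies in the new linearized cone, and $Dh_i(x_0)d<0$ for $i\in A\setminus J(d)$. So the new set of implicit equalities is $J(d)$, and RCRCQ for the original system gives CRSC for the new one. Thus $d$ is tangent to the new feasible set, which gives $r$ and the equations in \eqref{eq:curve}. For $i\in I(x_0)\setminus J(d)$ we have $h_i(x_0+td+r(t))/t\to Dh_i(x_0)d<0$ by (H). The remaining inequalities hold by continuity.
\end{proof}

Proposition \ref{prop:implications}(3) and Theorem \ref{thm:main}(3) together identify RSCQ for smooth data.

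\begin{corollary}\label{cor:eb}
Assume \textup{(H)} and let $h$ be strictly differentiable at $x_0$. Let $B\subset J_0$ be such that $Dh_i(x_0)$, $i\in B$, are linearly independent. Then RSCQ holds with $B$ if and only if $\F_B$ has an error bound.
\end{corollary}

\section{Comparison with other conditions and the role of the assumptions}\label{sec:examples}

In all examples $x_0=0$, and points of $\R^2$ are written $(p,q)$. On the set $\{p\ne0\}$ we also use the smooth coordinates $(p,w)$, where $w:=q/p^2$.

\subsection{Error bound and cone-continuity}

Let $E=\R^n$, and let $\mathcal K(x)$ be the cone of all $\sum_{i\in A}\lambda_iDh_i(x)$ with $\lambda_i\ge0$ for $i\in I(x_0)$. \emph{Cone-continuity} \cite{CCP} requires that limits of elements of $\mathcal K(x)$, as $x\to x_0$, belong to $\mathcal K(x_0)$.

\begin{example}\label{ex:main}
Let $\varphi:\R\to[0,1]$ be smooth, with $\varphi=0$ on $[-2,2]$ and $\varphi=1$ outside $(-3,3)$. Put $h_1(0,q):=q$ and
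\[
h_1(p,q):=w\big[\varphi(w)p^2+(1-\varphi(w))(w^2-1)p^4\big]\quad\text{for }p\ne0.
\]
Then $h_1=q$ for $|q|\ge3p^2$, and $h_1-q=O(p^2)$ near the origin. So $h_1$ is smooth off the origin and Fr\'echet differentiable at the origin, and $Dh_1=(0,1)$ on the axis $p=0$.

For $|w|>1$, the derivative of $h_1$ in $p$ at fixed $w$ is nonzero. For $|w|<2$ we have $h_1=(w^3-w)p^4$, and $w^3-w$ has simple roots. Hence $Dh_1$ vanishes nowhere. The zero set of $h_1$ consists of the curves $q=0$ and $q=\pm p^2$. (Such branching of level sets is studied in \cite{Elekes}.)

Let $h_2:=h_1^2$ on $W:=\{p>0,\ 0<q<p^2\}$, and $h_2:=0$ elsewhere. Since $h_1=0$ on the boundary of $W$, the function $h_2$ is Fr\'echet differentiable everywhere, and $Dh_2$ is a multiple of $Dh_1$ at every point. So the system $h_1=h_2=0$ has constant rank one, and Corollary \ref{cor:classical} applies. On the other hand, the properties used in the smooth theory fail. Put $x_p:=(p,p^2/2)$ for small $p>0$.
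\begin{enumerate}[(1)]
\item Neither function is a function of the other near $0$. Indeed, $h_1$ has the same value at $x_p$ and at $(0,-3p^4/8)$, while $h_2$ does not. On the axis $p=0$, $h_2$ is constant and $h_1$ is not. So the functional dependence on which \cite{BLR} relies is absent.
\item There is no error bound, since $\nu_\emptyset(x_p)=3p^4/8$ and $\dist(x_p,\F)\ge p^2/4$.
\item Quasinormality fails for $\lambda=(0,1)$, since $h_2(x_p)>0$.
\item Cone-continuity fails, since $\mathcal K(p,p^2/\sqrt3)=\R\times\{0\}$ and $\mathcal K(0)=\{0\}\times\R$.
\end{enumerate}
\end{example}

\begin{example}\label{ex:poly}
Consider the inequalities
\[
h_1=q\le0,\qquad h_2=-q-p^2\le0,\qquad h_3=q^2\le0.
\]
Here $\F=\{q=0\}$ and $J_0=\{1,2,3\}$. For $B=\{1\}$ we have $\dist((p,q),\F_B)=|q|\le\nu_B(p,q)$, so RSCQ holds. The original system has no error bound, because at $(p,-p^2)$ the residual is $p^4$ and the distance to $\F$ is $p^2$. Cone-continuity also fails, because $Dh_1+Dh_2=(-2p,0)$. Thus, for smooth data, RSCQ is strictly weaker than the error bound, and hence than the constrained CRSC of \cite{ARS}.
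\end{example}

\begin{remark}
RSCQ does not follow from cone-continuity, so it is not necessary for the Abadie condition. Consider $q-p^3\le0$, $-q-p^3\le0$, $q^2\le0$, $-p\le0$. Here $\mathcal K(x)\subset(-\infty,0]\times\R=\mathcal K(0)$ for all $x$. The possible sets $B$ are $\emptyset$, $\{1\}$ and $\{2\}$. For each of them and $p>0$, one of the points $(p,\pm p^3)$ has $\nu_B=p^6$, while its distance to $\F$ is $p^3$. So RSCQ fails by Corollary \ref{cor:eb}.
\end{remark}

\subsection{Assumptions which cannot be dropped}

In each of the following examples all constraints are equations and the Abadie condition fails.

\begin{example}[G\^ateaux differentiability at $x_0$ is not enough]
Let $h_1(0,0):=0$ and $h_1(p,q):=p-4p^3q/(p^4+q^2)$ otherwise. This function is smooth off the origin, and it is continuous because $|h_1|\le3|p|$. Its G\^ateaux derivative is $(1,0)$ on the axis $p=0$, including the origin. For $p\ne0$ we have $h_1=p(1-\psi(w))$ with $\psi(w)=4w/(1+w^2)$, and $1-\psi$ has only the simple roots $2\pm\sqrt3$. So $Dh_1$ vanishes nowhere, and (A1) and RCRCQ hold. But $\F$ contains the parabola $q=(2+\sqrt3)p^2$, so $(1,0)\in T_\F(0)\setminus\Gamma_\F(0)$.
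\end{example}

\begin{example}[Differentiability almost everywhere cannot replace admissibility]
Let $\mu$ be the Cantor measure on $[0,1]$, and let $h_1(x):=\int_{[0,|x|]}t^2\,d\mu(t)$ on $E=\R$. Then $h_1$ is continuous and $0<h_1(x)\le x^2$ for $x\ne0$, so (H) holds and $h_1'(0)=0$. If $|x|$ is outside the Cantor set, then $h_1'(x)=0$. If $|x|\ne0$ is in the Cantor set, it lies in intervals of length $3^{-k}$ and mass $2^{-k}$ for all $k$, so $h_1$ is not differentiable at $x$. Thus $\D$ has full measure and the rank is zero on $\D$. However, $T_\F(0)=\{0\}$ and $\Gamma_\F(0)=\R$.
\end{example}

\begin{example}[The number of constraints must be finite]\label{ex:infinite}
By \cite{Bessaga}, there is a $C^\infty$ diffeomorphism $\zeta:\ell_2\to\ell_2\setminus\{0\}$ which is the identity outside the unit ball. Define $H:\R\times\ell_2\to\ell_2$ by $H(0,y):=y$ and $H(t,y):=t^2\zeta(y/t^2)$ for $t\ne0$. Then $\|H(t,y)-y\|\le2t^2$, and $H(t,y)=y$ for $\|y\|>t^2$. So $H$ is Fr\'echet differentiable everywhere, and its partial derivative in $y$ is invertible at every point. In particular, every finite family of coordinates of $H$ has linearly independent derivatives everywhere. Nevertheless $H^{-1}(0)=\{0\}$, while $\ker DH(0)=\R\times\{0\}$.
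\end{example}

\section{RSCQ and Lagrange multipliers}\label{sec:lagrange}

Let $h_0:E\to\R$ be Hadamard differentiable at $x_0$, and consider the problem
\begin{equation}\tag{P}\label{eq:P}
\text{minimize }h_0(x)\quad\text{subject to }x\in\F.
\end{equation}
The set of Lagrange multipliers at $x_0$ is
\[
\Lambda(x_0):=\Big\{\mu\in\R^A\ \Big|\ Dh_0(x_0)+\sum_{i\in A}\mu_iDh_i(x_0)=0,\ \ \mu_i\ge0,\ i\in I(x_0)\Big\}.
\]

\begin{proposition}\label{prop:kkt}
Let $x_0$ be a local minimizer of \eqref{eq:P}, and assume \textup{(H)} and RSCQ. Then $\Lambda(x_0)\ne\emptyset$. In particular, this holds in each case of Corollary \ref{cor:classical}.
\end{proposition}

\begin{proof}
Let $d\in\Gamma_\F(x_0)$. By Theorem \ref{thm:main} there are $d_t\to d$ with $x_0+td_t\in\F$ for small $t>0$. Hence
\[
Dh_0(x_0)d=\lim_{t\downarrow0}\frac{h_0(x_0+td_t)-h_0(x_0)}{t}\ge0.
\]
Now apply Farkas' lemma in the finite-dimensional quotient of $E$ by $\ker Dh_0(x_0)\cap\ker Dh(x_0)$.
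\end{proof}

We conclude with the second-order condition, which for $C^2$ data on $\R^n$ goes back to \cite{AES}. Here only second-order expansions at $x_0$ are needed.

\begin{corollary}
Let $x_0$ be a local minimizer of \eqref{eq:P}. Assume \textup{(H)} and RCRCQ, and let $h$ be admissible near $x_0$. Let $d\in\Gamma_\F(x_0)$ satisfy $Dh_0(x_0)d=0$. Suppose that there are numbers $b_i$, $i\in\{0\}\cup A$, such that
\[
h_i(x_0+td')=h_i(x_0)+tDh_i(x_0)d'+\tfrac12t^2b_i+o(t^2)\quad\text{as }t\downarrow0,\ d'\to d.
\]
Then $b_0+\sum_{i\in A}\mu_ib_i\ge0$ for every $\mu\in\Lambda(x_0)$.
\end{corollary}

\begin{proof}
The numbers $\mu_iDh_i(x_0)d$ are nonpositive and sum to $-Dh_0(x_0)d=0$, so $\supp\mu\subset J(d)$. Let $x_t:=x_0+td+r(t)$ be as in \eqref{eq:curve}. For small $t>0$ we have $x_t\in\F$ and $\sum_i\mu_ih_i(x_t)=0$. Therefore
\[
0\le h_0(x_t)-h_0(x_0)+\sum_{i\in A}\mu_ih_i(x_t)=\tfrac12t^2\Big(b_0+\sum_{i\in A}\mu_ib_i\Big)+o(t^2).
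\]
Divide by $t^2$ and let $t\downarrow0$.
\end{proof}

\end{document}
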